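\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\msgn}{\operatorname{msgn}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{DeMuon Revisited: A Short Convergence Proof\\ via One Linear Filter}
\author{Claude}
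\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of He, Ren, Mao, and Larsson for {\it DeMuon}, a decentralized version of {\it Muon}. Momentum and gradient tracking together form one deterministic linear filter. The error of its output is given by a single identity, whose terms are bounded by sums of the filter weights. No recursive estimate of the momentum error or of the tracker disagreement is needed, and a column-by-column variance computation replaces the matrix martingale inequality. The resulting bound implies the original one with its constants. It also implies the sharper bound with linear speedup in those authors' later revision. The same identity and Taylor's theorem give the convergence rate of the accelerated method {\it DeMuon-A}.
\end{abstract}

\section{Introduction}\label{sec:intro}

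The optimizer {\it Muon} \citep{jordan} minimizes a function of a matrix by averaging stochastic gradients and stepping along the matrix sign of the average:
\[
M^{(k)}=(1-\theta)M^{(k-1)}+\theta G(X^{(k)};\xi^{(k)}),\qquad X^{(k+1)}=X^{(k)}-\eta\msgn(M^{(k)}).
\]
He, Ren, Mao, and Larsson \citep{demuon} adapted it to the problem
\begin{equation}\label{eq:problem}
\min_{X\in\R^{m\times n}} f(X):=\frac1N\sum_{i=1}^N f_i(X),
\end{equation}
in which node $i$ of a graph has access only to $f_i$ and to messages from its neighbors. Their main theorem states that the resulting method, {\it DeMuon}, reaches a nuclear-norm stationarity error of $\cO(K^{-1/4})$ in $K$ iterations, with a bound that contains no factor depending on $m$ or $n$. Under $p$th-order smoothness, their variant {\it DeMuon-A} reaches $\cO(K^{-p/(3p+1)})$.

The proof for {\it DeMuon} in \citep{demuon} uses six lemmas. It unrolls one recursion for the momentum error and another for the disagreement of the gradient trackers, and substitutes the first estimate into the second. Both estimates call on a matrix martingale inequality, which rests on a weighted trace inequality. Six more lemmas treat {\it DeMuon-A}. We observe that neither intermediate error has to be estimated, since the trackers are an explicit linear function of the stochastic gradients.

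Our contributions are the following.
\begin{itemize}
\item We prove the stationarity bound for {\it DeMuon} from one identity, \eqref{eq:key}, one variance computation, and the usual descent step. This argument occupies Appendices~\ref{app:overview} and~\ref{app:demuon} and uses only textbook facts.
\item We lose nothing in the bound. It implies \citep[Theorem~2]{demuon}, where the noise may be correlated across nodes, and its sharpening \citep[Theorem~2]{revised} for independent nodes.
\item We obtain the guarantees for {\it DeMuon-A} by changing the input of the same filter, with no further probabilistic or network estimate.
\end{itemize}

We next discuss the closest analyses. Appendix~\ref{app:related} credits the sources of the individual ideas.

The revised version \citep{revised} of the {\it DeMuon} paper introduces the cumulative mixing coefficient $\tau$, which we adopt, and obtains a leading term that is free of the topology and has linear speedup. These improvements are due to its authors. By their account, that analysis also uses matrix martingale moment inequalities. Our comparison with \citep{revised} rests on its main text; we have not examined its appendices.

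Zhang, Kong, Geng, and Huang \citep{suda} analyze {\it SUDA-Muon}, a primal--dual family that does not contain {\it DeMuon}. Our descent step is theirs. After that step, they control the momentum and tracking errors through a chain of Frobenius-norm estimates, which introduces factors of $\min\{m,n\}$.

Section~\ref{sec:notation} fixes the setting. Sections~\ref{sec:demuon} and~\ref{sec:acc} state the results for {\it DeMuon} and {\it DeMuon-A}, and Appendices~\ref{app:overview}--\ref{app:acc} prove them.

\section{Notation and assumptions}\label{sec:notation}

The spectral, nuclear, and Frobenius norms are written $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$. On vectors, $\|\cdot\|$ is the Euclidean norm. The matrix $\msgn(Y)$ is obtained by replacing each nonzero singular value of $Y$ by $1$. Thus $\|\msgn(Y)\|\le1$ and $\langle Y,\msgn(Y)\rangle=\|Y\|_*$ in the trace inner product.

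A bold letter $\bY\in\R^{(Nm)\times n}$ stands for the vertical stack of blocks $Y_1,\dots,Y_N\in\R^{m\times n}$, and $\bar Y$ for their mean. The stack $\nabla\bF(\bX)$ has blocks $\nabla f_i(X_i)$, whose mean is $\bar g(\bX)$. For $C\in\R^{N\times N}$ we abbreviate $(C\otimes I_m)\bY$ to $C\bY$. In particular, $J:=\one\one^T/N$ satisfies $J\bY=\one\otimes\bar Y$. We set
\[
\|\bY\|_\av:=\frac1N\sum_{i=1}^N\|Y_i\|_*,\qquad
\|C\|_\diamond:=\text{the largest $\ell_1$ norm of a row or column of }C.
\]
The norm $\|\cdot\|_\diamond$ is submultiplicative, $\|C\|\le\|C\|_\diamond$, and $\|C\bY\|_\av\le\|C\|_\diamond\|\bY\|_\av$.

\begin{assumption}\label{asp:basic}
\begin{enumerate}
\item[\rm(a)] The function $f$ is bounded below by $f_{\rm low}$.
\item[\rm(b)] For all $i,X,Y$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L_*\|X-Y\|$.
\item[\rm(c)] The sample $\xi^{(k)}=(\xi^{(k)}_1,\dots,\xi^{(k)}_N)$ is independent of the earlier samples. There is a matrix $\Sigma\in\R^{m\times n}$ such that, for all $i,k,X$, the error $E=G_i(X;\xi_i^{(k)})-\nabla f_i(X)$ satisfies $\E[E]=0$ and $\E[E^TE]\preceq\Sigma^T\Sigma$.
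\item[\rm(d)] The mixing matrix $W$ is doubly stochastic, and $\lambda:=\|W-J\|<1$.
\end{enumerate}
\end{assumption}

\begin{remark}
This is the setting of \citep{demuon}, where $\Sigma$ is called $V$ and fresh sampling is implicit. Independence across nodes is not required. We put $\nu:=N$ if $\xi_1^{(k)},\dots,\xi_N^{(k)}$ are independent for every $k$, as in \citep{revised}, and $\nu:=1$ otherwise.
\end{remark}

The bounds involve the constants
\[
\Delta_f:=f(\bar X^{(0)})-f_{\rm low},\quad \sigma:=\|\Sigma\|_*,\quad
\tau:=\sum_{s\ge1}\|W^s-J\|_\diamond,\quad L_\lambda:=\Big(1+\frac{2\sqrt N\lambda}{1-\lambda}\Big)L_*.
\]
Since $W^s-J=(I-J)(W-J)^s(I-J)$, the rows and columns of this matrix have Euclidean length at most $\lambda^s\sqrt{1-1/N}$. Hence
\begin{equation}\label{eq:tau}
\tau\le\frac{\sqrt{N-1}\,\lambda}{1-\lambda},\qquad 1+\tau\le\frac{\sqrt N}{1-\lambda},\qquad (1+2\tau)L_*\le L_\lambda .
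\end{equation}
For a momentum parameter $\theta\in(0,1)$, we also write $\beta:=1-\theta$ and
\begin{equation}\label{eq:hc}
h:=\sqrt{\frac\theta\nu}+\frac{\theta\lambda}{\sqrt{1-\lambda^2}}+\theta^{3/2}\tau,\qquad
c_0:=\frac{\|\nabla f(\bar X^{(0)})\|_*}{\theta}+\tau\|\nabla\bF(\bX^{(0)})\|_\av .
\end{equation}
Stationarity is measured by $\bar g(\bX^{(k)})$ in \citep{demuon} and by $\nabla f(\bar X^{(k)})$ in \citep{revised}. We cover both by bounding
\[
S_K:=\frac1K\sum_{k=0}^{K-1}\E\Big[\max\big\{\|\bar g(\bX^{(k)})\|_*,\ \|\nabla f(\bar X^{(k)})\|_*\big\}\Big].
\]

\section{DeMuon: Error bounds and convergence}\label{sec:demuon}

This section recalls {\it DeMuon} and states its consensus, stationarity, and convergence guarantees. Algorithm~\ref{alg} gives the method in stacked form.

\begin{algorithm}[ht]
\caption{DeMuon \citep{demuon}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bX^{(0)}$ with equal blocks, $W$, $\eta>0$, $\theta\in(0,1)$. Set $\bM^{(-1)}=\bV^{(-1)}=\mathbf 0$.
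\For{$k=0,1,2,\dots$}
\State Let $\bG^{(k)}$ have blocks $G_i(X_i^{(k)};\xi_i^{(k)})$.
\State $\bM^{(k)}=(1-\theta)\bM^{(k-1)}+\theta\bG^{(k)}$.
\State $\bV^{(k)}=W(\bV^{(k-1)}+\bM^{(k)}-\bM^{(k-1)})$.
\State $\bX^{(k+1)}=W(\bX^{(k)}-\eta\bO^{(k)})$, where $O_i^{(k)}=\msgn(V_i^{(k)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

We start with the consensus bounds of \citep{demuon,revised}, whose standard proof is included in Section~\ref{pf:cons}.

\begin{theorem}[{\bf consensus error}]\label{thm:cons}
Under Assumption~\ref{asp:basic}(d), and whatever the stacks $\bG^{(k)}$ are, Algorithm~\ref{alg} satisfies
\[
\|\bX^{(k)}-\one\otimes\bar X^{(k)}\|\le\frac{\sqrt N\lambda\eta}{1-\lambda},\qquad
\max_i\|X_i^{(k)}-\bar X^{(k)}\|\le\tau\eta\qquad\forall k\ge0.
\]
\end{theorem}

The main theorem comes next. It is proved in Section~\ref{pf:stat}.

\begin{theorem}[{\bf stationarity error}]\label{thm:stat}
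Under Assumption~\ref{asp:basic}, for all $\eta>0$, $\theta\in(0,1)$, and $K\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
S_K\le\frac{\Delta_f}{K\eta}+\Big(\frac2\theta+5\tau+4\theta\tau^2\Big)L_*\eta+2\sigma h+\frac{2c_0}{K}.
\end{equation}
In particular,
\begin{equation}\label{eq:orig}
S_K\le\frac{\Delta_f}{K\eta}+\frac{4\sqrt{N\theta}\,\sigma}{\beta(1-\lambda)}+\frac{(8N+1)L_\lambda\eta}{2\theta\beta(1-\lambda)}+\frac{2\theta\lambda\sqrt N\sigma}{\beta\sqrt{1-\lambda}}+\frac{4\|\nabla\bF(\bX^{(0)})\|_*}{K\theta\beta(1-\lambda)}.
\end{equation}
\end{theorem}

\begin{remark}
The right-hand side of \eqref{eq:orig} is that of \citep[Theorem~2]{demuon}. The bound of \citep[Theorem~2]{revised} is obtained from \eqref{eq:main} with $\nu=N$ by enlarging $5\tau+4\theta\tau^2$ to $(1+3\tau)^2$ and enlarging $\lambda/\sqrt{1-\lambda^2}$ to $\lambda/\sqrt{1-\lambda}$.
\end{remark}

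The rates follow by substitution, as shown in Section~\ref{pf:conv}. The two parameter choices below come from \citep{demuon} and \citep{revised}, respectively.

\begin{theorem}[{\bf convergence}]\label{thm:conv}
Let Assumption~\ref{asp:basic} hold with $\Delta_f,L_*,\sigma>0$. Run Algorithm~\ref{alg} with
\[
{\rm(i)}\ \ \theta=\sqrt{\frac{(1-\lambda)\Delta_fL_\lambda}{\sigma^2K}},\ \ \eta=\sqrt{\frac{(1-\lambda)\Delta_f\theta}{NL_\lambda K}},
\qquad\text{or}\qquad
{\rm(ii)}\ \ \theta=\sqrt{\frac{\nu\Delta_fL_*}{\sigma^2K}},\ \ \eta=\sqrt{\frac{\Delta_f\theta}{L_*K}},
\]
where $K$ is large enough that $\theta<1$. Then
\[
S_K=\cO(K^{-1/4}),\qquad \sup_{k}\|\bX^{(k)}-\one\otimes\bar X^{(k)}\|=\cO(K^{-3/4}).
\]
In case {\rm(ii)}, $S_K\le5\big(\Delta_fL_*\sigma^2/(\nu K)\big)^{1/4}+\cO(K^{-1/2})$.
\end{theorem}

\section{DeMuon-A: Error bounds under higher-order smoothness}\label{sec:acc}

This section states the corresponding results for {\it DeMuon-A}, under the additional assumption made in \citep{demuon}.

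\begin{assumption}\label{asp:high}
For some $p\ge2$ and $L_{p,*}>0$, each $f_i$ is of class $C^p$ and
\[
\big|(\mathcal D^pf_i(X)-\mathcal D^pf_i(Y))[Q_1,\dots,Q_p]\big|\le L_{p,*}\|X-Y\|\,\|Q_1\|\cdots\|Q_p\|\qquad\forall X,Y,Q_1,\dots,Q_p.
\]
\end{assumption}

The method has parameters $\gamma_s\in(0,1)$ and $\theta_s\in\R$, for $1\le s\le p-1$, subject to
\begin{equation}\label{eq:cond}
\sum_s\frac{\theta_s}{\gamma_s^r}=1\quad(1\le r\le p-1),\qquad \theta:=\sum_s\theta_s\in(0,1).
\end{equation}
It is Algorithm~\ref{alg} with this $\theta$ and with the $i$th block of $\bG^{(k)}$ replaced by
\begin{equation}\label{eq:oracle}
\sum_s\frac{\theta_s}{\theta}G_i(Z_i^{(k,s)};\xi_i^{(k)}),\qquad
\bZ^{(k,s)}:=\bX^{(k-1)}+\frac{\bX^{(k)}-\bX^{(k-1)}}{\gamma_s},\qquad \bX^{(-1)}:=\bX^{(0)}.
\end{equation}
Theorem~\ref{thm:cons} therefore applies to it. We write
\[
\theta':=\sum_s|\theta_s|,\qquad \Gamma:=1+\sum_s\frac{|\theta_s|}{\gamma_s^p},\qquad
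L_{p,\lambda}:=\frac{3^{p-1}N^pL_{p,*}}{p!}\Big[1+2\Big(\frac{\sqrt N\lambda}{1-\lambda}\Big)^p\Big].
\]
The next two theorems are proved in Sections~\ref{pf:statA} and~\ref{pf:convA}.

\begin{theorem}[{\bf stationarity error}]\label{thm:statA}
Under Assumptions~\ref{asp:basic} and~\ref{asp:high} and condition \eqref{eq:cond}, DeMuon-A satisfies, for all $\eta>0$ and $K\ge1$,
\begin{equation}\label{eq:mainA}
S_K\le\frac{\Delta_f}{K\eta}+\frac{2(1+2\theta\tau)\Gamma L_{p,*}(1+2\tau)^p\eta^p}{p!\,\theta}
+\Big(\frac12+\tau+4\tau(1+\tau)\Big)L_*\eta+\frac{2\theta'\sigma h}{\theta}+\frac{2c_0}{K}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:typo}
The bound in \citep[Theorem~5]{demuon} contains the term
\begin{equation}\label{eq:typo}
\frac1K\cdot\frac{2N\lambda L_\lambda\eta\sum_s|\theta_s|/\gamma_s}{\beta(1-\lambda)}.
\end{equation}
The factor $1/K$ is a slip. The proof given there does not produce it, and the corresponding term in \citep{revised} does not have it. Section~\ref{pf:typo} shows that \eqref{eq:mainA} implies that theorem once the factor is deleted, and that the theorem is false if it is kept. The convergence rate is unaffected.
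\end{remark}

\begin{theorem}[{\bf convergence}]\label{thm:convA}
Let Assumptions~\ref{asp:basic} and~\ref{asp:high} hold with $\Delta_f,\sigma>0$. As in \citep[Theorem~6]{demuon}, take
\begin{gather*}
\gamma=\bigg[\frac{L_{p,\lambda}^{1/p}(1-\lambda)\Delta_f}{(\sqrt N\sigma)^{(p+1)/p}K}\bigg]^{\frac{2p}{3p+1}},\qquad
\eta=\bigg[\frac{(1-\lambda)\Delta_f\gamma^p}{L_{p,\lambda}K}\bigg]^{\frac1{p+1}},\\
\gamma_s=\frac{\gamma}{s^2},\qquad
\theta_s=\frac{\gamma}{s^2}\prod_{1\le r\le p-1,\ r\ne s}\frac{r^2-\gamma}{r^2-s^2},
\end{gather*}
where $K$ is large enough that $\gamma<1$. Then \eqref{eq:cond} holds, and DeMuon-A satisfies
\[
S_K=\cO\big(K^{-p/(3p+1)}\big),\qquad \sup_k\|\bX^{(k)}-\one\otimes\bar X^{(k)}\|=\cO\big(K^{-(2p+1)/(3p+1)}\big).
\]
\end{theorem}

\appendix
\section*{Appendix}

\section{Related works}\label{app:related}

{\bf Muon and normalized methods.} Reducing a normalized method to the error of its gradient estimate is the approach of \citep{cutkosky}, carried out for general norms in \citep{kovalev}. The dimension-free noise estimate in \citep{demuon} is derived from a trace inequality of \citep{asgo}. Our replacement is a column-wise analogue of the coordinate-wise variance argument for signSGD \citep{signsgd}. Multi-extrapolated momentum, its weights, and the cancellation of Taylor terms come from \citep{he24,he25}.

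{\bf Decentralized optimization.} The combination of normalization, momentum, and tracking is analyzed in \citep{yu}, where bounded steps give a deterministic consensus bound. Describing decentralized algorithms by transfer functions is established practice \citep{canonical,han,universal}. For stochastic gradient tracking on strongly convex problems, \citep{alghunaim} writes the disagreement of the iterates as a convolution. It controls optimization perturbations by the sum of the weights and noise by the sum of their squares. We apply the same principle to the whole map from stochastic gradients to trackers, momentum included. Because {\it DeMuon} takes bounded steps, every error fed into this map is bounded in advance, and no feedback inequality remains to be closed.

\section{Proof overview}\label{app:overview}

The descent step reduces both stationarity theorems to a bound on the distance from the trackers to the global gradient. This section derives a formula for that difference and bounds its random part.

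We identify a sequence of stacks with the formal power series $\bY=\sum_{k\ge0}\bY^{(k)}z^k$, and write
\[
\delta\bY:=\sum_{k\ge1}(\bY^{(k)}-\bY^{(k-1)})z^k,\qquad\text{so that}\qquad (1-z)\bY=\bY^{(0)}+\delta\bY.
\]
For a series $C=\sum_kC_kz^k$ of $N\times N$ matrices, let $\|C\|_\diamond:=\sum_k\|C_k\|_\diamond$. This norm is again submultiplicative, and the triangle inequality gives
\begin{equation}\label{eq:gain}
\|(C\bY)^{(k)}\|_\av\le\|C\|_\diamond\max_{t\le k}\|\bY^{(t)}\|_\av .
\end{equation}
Momentum and mixing are described by the two series
\[
P:=\frac{\theta}{1-\beta z}=\sum_{k\ge0}\theta\beta^kz^k,\qquad B:=\sum_{k\ge0}(W^{k+1}-J)z^k.
\]
They satisfy $\|P\|_\diamond=1$ and $\|B\|_\diamond=\tau$. Rearranging $(1-\beta z)P=\theta$ gives
\begin{equation}\label{eq:P}
(1-z)P=\theta(1-zP)=\tfrac\theta\beta(1-P).
\end{equation}

The momentum and tracking updates read $\bM=P\bG$ and $(I-zW)\bV=(1-z)W\bM$. Since $(I-zW)^{-1}W=J/(1-z)+B$, they combine into
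\[
\bV=H\bG,\qquad H:=PJ+(1-z)PB.
\]
By \eqref{eq:P}, this filter has the two forms
\begin{equation}\label{eq:H}
H=PJ+\theta B-\theta zPB=J+(1-z)A,\qquad A:=P\big(B-\tfrac\beta\theta J\big).
\end{equation}
Hence, for any sequence of stacks $\bU$,
\begin{equation}\label{eq:key}
\boxed{\ \bV-J\bU=A\bU^{(0)}+A\,\delta\bU+H(\bG-\bU).\ }
\end{equation}
We will always take $\bU^{(0)}=\nabla\bF(\bX^{(0)})$, so that $J\bU^{(0)}=\one\otimes\nabla f(\bar X^{(0)})$. From \eqref{eq:H} we then read off
\begin{equation}\label{eq:sums}
\|A\|_\diamond\le\tau+\frac\beta\theta,\qquad \|H\|_\diamond\le1+2\theta\tau,\qquad \sum_{k\ge0}\|A_k\bU^{(0)}\|_\av\le c_0 .
\end{equation}

The only probabilistic estimate in the paper is the following.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{asp:basic} hold, and let $E_i^{(t)}=G_i(Y_i^{(t)};\xi_i^{(t)})-\nabla f_i(Y_i^{(t)})$, where $\bY^{(t)}$ is determined by the samples drawn before time $t$. Then $\E\|(H\bE)^{(k)}\|_\av\le\sigma h$ for all $k\ge0$.
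\end{lemma}

\begin{proof}
For $C\in\R^{N\times N}$, put $\rho(C):=\|C\|$ if $\nu=1$, and $\rho(C):=\|C\|_F/\sqrt N$ if $\nu=N$. Fix $u\in\R^n$. Given the past, each vector $E_j^{(t)}u$ has mean zero and second moment at most $\|\Sigma u\|^2$. Therefore
\[
\frac1N\sum_i\E\|(C\bE^{(t)})_iu\|^2\le\rho(C)^2\|\Sigma u\|^2 .
\]
For $\nu=1$ this holds because $\|C\otimes I_m\|=\|C\|$. For $\nu=N$ it holds because the cross terms between nodes vanish. Cross terms between different times vanish in both cases, so the blocks $T_i$ of $(H\bE)^{(k)}=\sum_{t\le k}H_{k-t}\bE^{(t)}$ satisfy
\begin{equation}\label{eq:var}
\frac1N\sum_i\E\|T_iu\|^2\le\|\Sigma u\|^2\sum_{t\ge0}\rho(H_t)^2 .
\end{equation}
By \eqref{eq:H}, $H=PJ+\theta B-\theta\sum_{s\ge1}z^sP\,(W^s-J)$. The coefficients of $P$ have $\ell_2$ norm $\sqrt{\theta/(2-\theta)}\le\sqrt\theta$. Also, $\rho(J)=\nu^{-1/2}$ and $\rho(W^s-J)\le\|W^s-J\|\le\min\{\lambda^s,\|W^s-J\|_\diamond\}$. The triangle inequality in $\ell_2$ thus gives
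\[
\Big(\sum_t\rho(H_t)^2\Big)^{1/2}\le\sqrt{\frac\theta\nu}+\frac{\theta\lambda}{\sqrt{1-\lambda^2}}+\theta\sqrt\theta\,\tau=h.
\]
Now let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $\Sigma^T\Sigma$, so that $\sum_l\|\Sigma u_l\|=\sigma$. Since $T_i=\sum_l(T_iu_l)u_l^T$, we have $\|T_i\|_*\le\sum_l\|T_iu_l\|$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
\frac1N\sum_i\E\|T_i\|_*\le\sum_l\Big(\frac1N\sum_i\E\|T_iu_l\|^2\Big)^{1/2}\le h\sum_l\|\Sigma u_l\|=\sigma h.\qedhere
\]
\end{proof}

\section{Proof of the main results in Section~\ref{sec:demuon}}\label{app:demuon}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}

\begin{proof}
The blocks of $\bX^{(0)}$ are equal, so $\bX^{(k)}=\bX^{(0)}-\eta\sum_{s=1}^kW^s\bO^{(k-s)}$. Hence
\[
\bX^{(k)}-J\bX^{(k)}=-\eta\sum_{s=1}^k(W^s-J)\bO^{(k-s)}.
\]
Each block of $\bO^{(t)}$ has spectral norm at most $1$, which gives the second bound. It also gives $\|\bO^{(t)}\|\le\sqrt N$, and the first bound follows from $\|W^s-J\|\le\lambda^s$.
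\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{pf:stat}

We first record the descent step, in the form used in \citep[Lemma~3]{suda}.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{asp:basic}, both DeMuon and DeMuon-A satisfy $\|\bar X^{(k+1)}-\bar X^{(k)}\|\le\eta$ and
\[
S_K\le\frac{\Delta_f}{K\eta}+\Big(\frac12+\tau\Big)L_*\eta+\frac2K\sum_{k=0}^{K-1}\E[e_k],\qquad
e_k:=\|\bV^{(k)}-\one\otimes\nabla f(\bar X^{(k)})\|_\av .
\]
\end{lemma}

\begin{proof}
Averaging the update gives $\bar X^{(k+1)}=\bar X^{(k)}-\eta\bar O^{(k)}$, with $\|\bar O^{(k)}\|\le1$. Let $g=\nabla f(\bar X^{(k)})$. For any matrix $Y$,
\[
\langle g,\msgn(Y)\rangle\ge\|Y\|_*-\|Y-g\|_*\ge\|g\|_*-2\|Y-g\|_* .
\]
Taking $Y=V_i^{(k)}$ and averaging over $i$ yields $\langle g,\bar O^{(k)}\rangle\ge\|g\|_*-2e_k$. Integrating Assumption~\ref{asp:basic}(b) along the step, we obtain
\[
f(\bar X^{(k+1)})\le f(\bar X^{(k)})-\eta\|g\|_*+2\eta e_k+\tfrac12L_*\eta^2 .
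\]
Sum over $k<K$, divide by $K\eta$, and take expectations. The claim follows because $\|\bar g(\bX^{(k)})-g\|_*\le L_*\tau\eta$ by Theorem~\ref{thm:cons}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Apply \eqref{eq:key} with $U_i^{(k)}:=\nabla f_i(\bar X^{(k)})$. Write $\bG-\bU=\bD+\bE$, where $D_i^{(k)}:=\nabla f_i(X_i^{(k)})-\nabla f_i(\bar X^{(k)})$ and $\bE$ is the sampling noise. Then $e_k$ is the $\|\cdot\|_\av$ norm of the $k$th coefficient of
\[
A\bU^{(0)}+A\,\delta\bU+H\bD+H\bE .
\]
In this norm, the coefficients of $\delta\bU$ are at most $L_*\eta$, and those of $\bD$ are at most $L_*\tau\eta$ by Theorem~\ref{thm:cons}. Bounding the four terms by \eqref{eq:gain}, \eqref{eq:sums}, and Lemma~\ref{lem:noise}, we get
\[
\frac1K\sum_{k=0}^{K-1}\E[e_k]\le\frac{c_0}{K}+\Big(\tau+\frac1\theta-1\Big)L_*\eta+(1+2\theta\tau)L_*\tau\eta+\sigma h.
\]
Lemma~\ref{lem:descent} now gives \eqref{eq:main}.

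To deduce \eqref{eq:orig}, we compare constants. Pairing a stack $\bY$ with the stack of the matrices $\msgn(Y_i)$, whose spectral norm is at most $\sqrt N$, shows that $\sqrt N\|\bY\|_\av\le\|\bY\|_*$. Together with \eqref{eq:tau}, this gives
\begin{equation}\label{eq:compare}
c_0\le\frac{1+\tau}{\theta}\|\nabla\bF(\bX^{(0)})\|_\av\le\frac{\|\nabla\bF(\bX^{(0)})\|_*}{\theta(1-\lambda)},\qquad
h\le\frac{\sqrt{N\theta}}{1-\lambda}+\frac{\theta\lambda}{\sqrt{1-\lambda}},
\end{equation}
and
\[
\Big(\frac2\theta+5\tau+4\theta\tau^2\Big)L_*\le\frac{2(1+\tau)(1+2\tau)L_*}{\theta}\le\frac{2\sqrt NL_\lambda}{\theta(1-\lambda)}.
\]
After these substitutions, each term of \eqref{eq:main} is at most its counterpart in \eqref{eq:orig}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{pf:conv}

\begin{proof}
Both choices have $\theta=\Theta(K^{-1/2})$ and $\eta=\Theta(K^{-3/4})$. Theorem~\ref{thm:cons} gives the consensus rate, and \eqref{eq:main} becomes
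\[
S_K\le\frac{\Delta_f}{K\eta}+\frac{2L_*\eta}{\theta}+2\sigma\sqrt{\frac\theta\nu}+\cO(K^{-1/2})=\cO(K^{-1/4}).
\]
In case (ii), the three explicit terms equal $1$, $2$, and $2$ times $(\Delta_fL_*\sigma^2/(\nu K))^{1/4}$.
\end{proof}

\section{Proof of the main results in Section~\ref{sec:acc}}\label{app:acc}

\subsection{Proof of Theorem~\ref{thm:statA}}\label{pf:statA}

\begin{proof}
The equations in \eqref{eq:cond} say that
\begin{equation}\label{eq:rule}
\beta\varphi(0)+\sum_s\theta_s\varphi(1/\gamma_s)-\varphi(1)
\end{equation}
vanishes for every polynomial $\varphi$ of degree less than $p$. This time let $\bU^{(k)}:=\nabla\bF(\bX^{(k)})$, and define
\[
\bR^{(k)}:=\beta\nabla\bF(\bX^{(k-1)})+\sum_s\theta_s\nabla\bF(\bZ^{(k,s)})-\nabla\bF(\bX^{(k)}).
\]
Fix $i$, $k$, and a matrix $Q$ with $\|Q\|\le1$. The step $Y:=X_i^{(k)}-X_i^{(k-1)}$ has $\|Y\|\le(1+2\tau)\eta$, by Theorem~\ref{thm:cons} and Lemma~\ref{lem:descent}. For $\varphi(x):=\langle\nabla f_i(X_i^{(k-1)}+xY),Q\rangle$, expression \eqref{eq:rule} equals $\langle R_i^{(k)},Q\rangle$. By Assumption~\ref{asp:high}, $\varphi^{(p-1)}$ is Lipschitz with constant $L_{p,*}\|Y\|^p$. So $\varphi$ differs from its Taylor polynomial of degree $p-1$ at $0$ by at most $L_{p,*}\|Y\|^p|x|^p/p!$. Subtracting that polynomial in \eqref{eq:rule} and maximizing over $Q$, we find
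\[
\|R_i^{(k)}\|_*\le\varepsilon:=\Gamma L_{p,*}(1+2\tau)^p\eta^p/p!\,.
\]

Let $\bE_s$ be the sampling noise at the points $\bZ^{(k,s)}$. By \eqref{eq:oracle},
\[
\bG-\bU=\tfrac\beta\theta\,\delta\bU+\tfrac1\theta\bR+\sum_s\tfrac{\theta_s}{\theta}\bE_s .
\]
By \eqref{eq:P}, $A+\frac\beta\theta H=PB+(1-P)B=B$. Identity \eqref{eq:key} therefore becomes
\[
\bV-J\bU=A\bU^{(0)}+B\,\delta\bU+\tfrac1\theta H\bR+\sum_s\tfrac{\theta_s}{\theta}H\bE_s .
\]
The coefficients of $\delta\bU$ are at most $(1+2\tau)L_*\eta$ in $\|\cdot\|_\av$, and $\|J\bU^{(k)}-\one\otimes\nabla f(\bar X^{(k)})\|_\av\le L_*\tau\eta$. Using \eqref{eq:gain}, \eqref{eq:sums}, and Lemma~\ref{lem:noise} for each $s$, we obtain
\[
\frac1K\sum_{k=0}^{K-1}\E[e_k]\le L_*\tau\eta+\frac{c_0}{K}+\tau(1+2\tau)L_*\eta+\frac{(1+2\theta\tau)\varepsilon}{\theta}+\frac{\theta'\sigma h}{\theta}.
\]
Lemma~\ref{lem:descent} gives \eqref{eq:mainA}.
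\end{proof}

\subsection{Proof of Theorem~\ref{thm:convA}}\label{pf:convA}

\begin{proof}
Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange basis polynomials for the nodes $s^2/\gamma$, $0\le s\le p-1$. The stated weights are $\theta_s=\ell_s(1)$, and so $\beta=\ell_0(1)=\prod_{s=1}^{p-1}(1-\gamma/s^2)$. Thus \eqref{eq:rule} vanishes on polynomials of degree less than $p$, and $\gamma\le\theta<1$. This proves \eqref{eq:cond}.

The formula for $\theta_s$ gives $\theta\le\theta'=\cO(\gamma)$ and $\Gamma=\cO(\gamma^{1-p})$. Hence \eqref{eq:mainA} yields
\[
S_K=\cO\Big(\frac1{K\eta}+\frac{\eta^p}{\gamma^p}+\eta+\sqrt\gamma+\frac1{K\gamma}\Big).
\]
Since $\gamma=\Theta(K^{-2p/(3p+1)})$ and $\eta=\Theta(K^{-(2p+1)/(3p+1)})$, every term is $\cO(K^{-p/(3p+1)})$. The consensus rate follows from Theorem~\ref{thm:cons}.
\end{proof}

\subsection{Proof of the claims in Remark~\ref{rem:typo}}\label{pf:typo}

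Nothing above depends on this subsection. With the factor $1/K$ deleted from \eqref{eq:typo}, and with $\kappa:=\sum_s|\theta_s|/\gamma_s\ge1$, the bound of \citep[Theorem~5]{demuon} is
\[
\frac{\Delta_f}{K\eta}+\frac{4\Gamma L_{p,\lambda}\eta^p}{\theta\beta(1-\lambda)}+\frac{L_\lambda\eta}{2}+\frac{2N\lambda\kappa L_\lambda\eta}{\beta(1-\lambda)}
+\frac{4\sqrt N\theta'\sigma}{\sqrt\theta\beta(1-\lambda)}+\frac{2\theta'\lambda\sqrt N\sigma}{\beta\sqrt{1-\lambda}}+\frac{4\|\nabla\bF(\bX^{(0)})\|_*}{K\theta\beta(1-\lambda)}.
\]
By \eqref{eq:compare}, its last three terms dominate the last two terms of \eqref{eq:mainA}. For the others, \eqref{eq:tau}, the convexity of $x^p$, and $2\sqrt{N-1}\le N$ give
\begin{gather*}
\frac{L_{p,*}(1+2\tau)^p}{p!}\le\frac{L_{p,\lambda}}{N^p},\qquad 1+2\theta\tau\le\frac{2\sqrt N}{1-\lambda},\\
\Big(\frac12+\tau\Big)L_*\le\frac{L_\lambda}{2},\qquad 4\tau(1+\tau)L_*\le\frac{2N\lambda L_\lambda}{1-\lambda}.
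\end{gather*}
So \eqref{eq:mainA} implies the corrected bound.

To see that the correction is needed, we use a two-node network with a negative eigenvalue, as in \citep{alghunaim}. Take $m=n=1$, exact gradients, and
\[
W=\frac18\begin{pmatrix}1&7\\7&1\end{pmatrix},\qquad f_1(x)=\frac{(x-a)^2}{2},\qquad f_2(x)=\frac{(x+a)^2}{2}.
\]
Let $X_1^{(0)}=X_2^{(0)}=10$, $\eta=1$, $p=2$, and $\gamma_1=\theta_1=1/2$. Then $\lambda=3/4$, $L_*=1$, $\sigma=0$, and any $L_{2,*}>0$ is admissible. Because the gradients are affine, $\bM^{(k)}=\nabla\bF(\bX^{(k)})-2^{-k-1}\nabla\bF(\bX^{(0)})$.

Suppose that $\bO^{(t)}=(-1)^t(1,-1)^T$ for all $t<k$. The updates then give $\bar X^{(k)}=10$, $\bar V^{(k)}=10(1-2^{-k-1})$, and
\[
\frac{X_1^{(k)}-X_2^{(k)}}{2}=(-1)^{k+1}x_k,\qquad
(-1)^k\,\frac{V_1^{(k)}-V_2^{(k)}}{2}=v_k+\frac{3a}{10}\Big[\Big(\frac34\Big)^{k+1}-\Big(-\frac12\Big)^{k+1}\Big],
\]
where $x_k=3(1-\lambda^k)$, $v_0=0$, and $v_k=\lambda(v_{k-1}+x_k+x_{k-1})$. The bracket is positive and $v_k\to18$. For $a$ large enough, the last right-hand side therefore exceeds $10$ for every $k$, which forces $\bO^{(k)}=(-1)^k(1,-1)^T$. By induction, $\bar g(\bX^{(k)})=10$ for all $k$. With the factor $1/K$ kept, however, the bound tends to $L_\lambda/2=3\sqrt2+\frac12<5$ as $K\to\infty$ and $L_{2,*}\to0$. \qed

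\end{document}
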